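# A k-hop Collaborate Game Model: Constant-Factor Approximation Is Possible for Two Hops (Budget at Least log log n) and NP-Hard for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the k-hop Collaborate Game of Guo and Wu, a company invites up to $b$ of the $n$ users of a social network, one at a time, to start an activity that spreads for $k$ hops. For $k\le1$, adaptive greedy is a $(1-1/e)$-approximation. For $k\ge2$, the revenue is not adaptive submodular, and the published guarantee depends on the data. We determine for which fixed $k$ a constant factor is possible, except at extremely small budgets. For $k=2$ and $b\ge\log\log n$, we give a randomized polynomial-time policy that earns a constant fraction of the optimal adaptive revenue. The graph, the probabilities and the nonincreasing revenue vector are arbitrary. Any fixed iterate of the logarithm can replace $\log\log n$, with a worse constant. For every fixed $k\ge3$ and fixed positive revenue vector, approximation within any constant is NP-hard, even when every user accepts.

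## I. Introduction

Viral marketing in online social networks starts from a few chosen users and relies on them to attract others [3], [4]. Guo and Wu [1] modelled activities whose reach is limited. An invited user may agree to start a game, the game spreads for at most $k$ hops, and more distant participants bring less revenue. The company sees the outcome of each invitation before sending the next. This is the problem of Adaptive Revenue Maximization under k-hop Collaborate Game (A-RMKCG).

They proved a $(1-1/e)$-approximation when $k\le1$ or all edges are certain, and left the general case open. The difficulty appears at $k=2$. An invitation then reveals the friendships of the initiator's friends, and so shows which of them would be good initiators. It can be worth sending for this information alone. It can even be worth sending only to find a user who will reveal further information. Greedy gives such invitations no credit.

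We show that two hops can nevertheless be handled, and that three cannot. Write $\log^{(\ell)}$ for the $\ell$-fold binary logarithm. Our contributions are as follows.

1. For $k=2$ and every fixed $\ell\ge1$, we give a randomized polynomial-time policy with a constant approximation ratio on all instances with $b\ge\log^{(\ell)}n$ (Theorem 2). The benchmark is the optimal adaptive policy, and the budget holds in every realization. Greedy can lose a factor $\Omega(n^{1/3})$ (Example 1).
2. For every fixed $k\ge3$ and fixed positive revenue vector, we prove that approximation within any constant is NP-hard, even if nobody refuses (Theorem 1).

The policy rests on two facts. First, if an invitation opens $w$ useful leads, then each lead needs only about $\log w$ further leads, because the remainder are worth little more than an uninformed invitation. Second, a slightly longer *shortlist* of leads can be computed efficiently. After a constant number of steps, the planning problem is therefore small enough to solve almost exactly. This avoids paying a factor for each link in a chain of discoveries.

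The constant and the exponent of the running time are large, so the result concerns approximability rather than practice. For $b<\log^{(\ell)}n$, our guarantee needs up to $\log^{(\ell)}n$ invitations. We do not settle exact budgets in that range.

**Organization:** Sec. II discusses related work, and Sec. III defines the problem and our tools. Sec. IV presents the algorithm. Sec. V proves the two theorems, and Sec. VI concludes.

## II. Related Work

Golovin and Krause [5] proved that adaptive greedy achieves $1-1/e$ for adaptive monotone submodular objectives. These include independent cascades with unlimited hops and full feedback. A time limit can destroy this property [6]. Peng and Chen [7] obtained a constant factor for myopic feedback through a constant adaptivity gap, and gaps under full feedback are studied in [9]. Adaptive greedy also approximates the best *non-adaptive* seed set [8]. Such comparisons cannot give our result, because the adaptivity gap is polynomial in Example 1.

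The closest work is the sequel [2] to [1]. It proves a ratio $1-e^{-1/\delta}$ for a data-dependent curvature bound $\delta$, and asks for an improvement. Adaptive seeding [10], [11] also spends budget to reach better seeds and admits constant factors, but it has two prescribed stages. Here the number of stages is unrestricted.

We use three known techniques: recursive density greedy from directed Steiner tree [12], sparse sampling [13], and Talagrand's inequality [14], applied to subadditive functions as by Schechtman [15]. Replacing undirected edges by independent arcs, and simulating part of a policy with private samples, are standard devices.

## III. Problem and Preliminaries

### A. Problem Definition

The network is an undirected graph $G=(V,E)$ with $n$ users. Edge $e$ is live with probability $p_e$, and user $u$ accepts an invitation with probability $\theta_u$, all independently. A user who accepts is an *initiator*. A user at live distance $i\le k$ from the nearest initiator pays $R_i$, where $R_0\ge\dots\ge R_k>0$.

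When $u$ accepts, the company observes every edge incident to a user within live distance $k-1$ of $u$. Each user can be invited once, whether or not it already participates.

**Problem 1 (A-RMKCG [1]).** Find a policy that sends at most $b$ invitations and maximizes the expected revenue. The maximum is denoted by OPT.

**Example 1.** Let $k=b=2$ and $\vec R=(1,1,1)$. A scout has certain edges to $y_1,\dots,y_M$. Each $y_i$ has an edge of probability $1/M$ to its own hub, which has $M^2$ certain leaves. Hubs and leaves always refuse, and all others accept. Greedy invites two of the $y_i$ and earns $O(M)$, which also bounds every non-adaptive policy. Inviting the scout reveals all hub edges. A second invitation then earns at least $(1-1/e)M^2$ in expectation, while $n=\Theta(M^3)$.

### B. The List Game

Except in Sec. V-A, let $k=2$ and scale $R_0$ to $1$. Put $p_{vv}=1$, and $p_{uv}=0$ for non-edges.

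In the *list game*, each user $y$ has a hidden list $T_y$ that contains each $z\ne y$ with probability $p_{yz}$, all independently. Inviting $y$ reveals $T_y$. If $y$ accepts, the *item* $(y,T_y)$ is collected and the lists of all members of $T_y$ are revealed. For a set $I$ of items, let $S(I)$ be their users, let $A(I)=\bigcup_{(y,T)\in I}(\{y\}\cup T)$, and put

$$g(I)=(R_0-R_1)|S(I)|+(R_1-R_2)|A(I)|+R_2\sum_{v\in V}\min\Big\{1,\sum_{z\in A(I)}p_{zv}\Big\}.$$

The function $g$ is monotone and submodular, is at most $n$, and is at least $1$ on nonempty sets.

**Lemma 1.** A policy for either game can be simulated in the other with the same number of invitations, so that the expected revenue and $\mathbb E\,g$ are within a factor $2$.

*Proof.* Let $A$ consist of the initiators and their live neighbours, and let users enter $A$ one at a time. The observed edges are exactly those incident to $A$. When $y$ enters, identify its edges to users that have not entered with the corresponding coordinates of $T_y$. Draw its other coordinates privately. The list of a user who has refused does not affect $g$, so the list-game policy may be shown a private copy of it.

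Under this coupling $A=A(I)$, and the participants form $B=A\cup\bigcup_{z\in A}T_z$. The revenue equals $g(I)$ with the sum over $v$ replaced by $|B|$.

Fix $v$. Each entering user $z$ covers $v$ with conditional probability $p_{zv}$. Let $W$ be the sum of these probabilities, and let $W'$ be the sum up to and including the first success. Then $\mathbb EW'=\Pr[v\in B]$ and $\min\{1,W\}\le\mathbf 1[v\in B]+W'$. Conversely, a success either occurs while the partial sum is at most $1$, or has $W>1$. Each of these events has probability at most $\mathbb E\min\{1,W\}$. ∎

We work in the list game from now on, and may assume $\mathrm{OPT}\ge n^{-3}$. Indeed, $\mathrm{OPT}\ge\theta_{\max}$. If $\theta_{\max}<n^{-3}$, outcomes with two acceptances contribute at most $n^3\theta_{\max}^2/2\le\mathrm{OPT}/2$. Inviting the $b$ users with the largest sampled values of $\theta_u\mathbb E\,g(\{(u,T_u)\})$ is then a constant approximation.

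### C. States and Plans

A *state* $\psi$ records some lists and answers, and hence a set $I_\psi$ of collected items. A user is *exposed* if its list is recorded, and *fresh* otherwise.

The *residual instance* at $\psi$ treats the recorded data as deterministic and has objective $g(I\cup I_\psi)-g(I_\psi)$. A recorded invitation may be repeated there. It is answered from memory and still counted. The *fresh instance* is the residual instance in which only users fresh at $\psi$ may be used. The symbols $g$ and $\theta$ always refer to the instance at hand.

**Definition 1 (Plan).** A plan is a randomized adaptive process with two operations. It may *inspect* a user, revealing the list. It may *invite* an inspected user, revealing the answer and collecting the item on acceptance. Each operation is applied to each user at most once. Just before inspection, a user $z$ is declared either a *root*, of depth $0$, or a *child* of a user $y$ who has accepted and has $z\in T_y$.

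Let $\operatorname{val}$ be a plan's expected objective and $\operatorname{cost}$ its expected number of invitations. Let $\operatorname{cost}^\circ$ count only invitations of non-roots. The *density* is $\operatorname{val}/\operatorname{cost}$, and $\operatorname{profit}_\kappa=\operatorname{val}-\kappa\operatorname{cost}$.

A root is *committed* if it is exposed, or if it is invited right after inspection whatever its list. Every policy is a plan with committed roots, and every such plan can be executed as a policy. A *tree plan* has one fixed root and starts by inspecting and inviting it.

**Lemma 2.**

(a) Let $\psi$ record the observations of some process, and let $\sigma$ be a plan with independent coins. View $\sigma$ in the residual instance. Then $\mathbb E\operatorname{cost}(\sigma\mid\psi)=\operatorname{cost}(\sigma)$ and $\operatorname{val}(\sigma)\le\mathbb E\,g(I_\psi)+\mathbb E\operatorname{val}(\sigma\mid\psi)$.

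(b) Mark some operations of a plan, each before its outcome is seen, marking an invitation only if that user's inspection is marked. The marked operations have the law of a plan, in which children of unmarked invitations become roots. This also holds conditionally on any history before the first mark. If a plan is split into such parts, their costs add up to its cost and their values add up to at least its value.

(c) If all roots of $\sigma$ are committed, then $\operatorname{val}(\sigma)\le\rho\operatorname{cost}(\sigma)$, where $\rho$ is the largest density of the tree plans obtained from its trees by (b).

*Proof.* For (a), run $\sigma$ on the same hidden realization and use monotonicity. For (b), simulate the plan and answer unmarked operations with private samples. Each operation reads a new independent variable, so the transcript keeps its law. The claim about values is subadditivity of $g$. For (c), condition on the history at each decision to invite a root, and apply (b). ∎

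## IV. Algorithm

### A. Shortlist-Invitation Algorithm

Fix $\ell\ge1$, assume $b\ge\lfloor\log^{(\ell)}n\rfloor$, and put $c=\ell+1$. Define $w_0=4n$ and $w_{j+1}=\lceil\log w_j\rceil$, until the first index $J$ with $w_J=0$. Let

$$w=w_c,\qquad \Lambda=w^3+1,\qquad \beta=\lfloor b/2^{c+4}\rfloor .$$

Since $w=\Theta(\log^{(c)}n)$, for large $n$ we have

$$\Lambda=O((\log\log n)^3),\qquad \beta\ge\Lambda^2,\qquad \prod_{j=c}^{J}(1+w_j)\le w^2. \tag{1}$$

We assume that $n$ exceeds a constant depending on $\ell$, since smaller instances can be solved exhaustively. Let $\eta$ be a sufficiently small inverse polynomial in $n$. The *grid* consists of the powers of two in $[\eta,2n]$.

**Definition 2.** A *shortlist rule* assigns a set $F(y,T)\subseteq T$ of at most $2\Lambda$ users to each user $y$ and list $T$. A plan *obeys* $F$ if the children of each $y$ lie in $F(y,T_y)$. It is *$h$-tame* if every subtree rooted at depth $h$ obeys $F$ and contains at most $\Lambda$ inspections.

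An $h$-tame plan is also $(h+1)$-tame. In an $(h+1)$-tame plan, the subtree of any non-root user is $h$-tame.

Algorithms 2 and 3 use a fixed rule $F$, which Algorithm 4 supplies. Values and densities of candidate policies are estimated by simulation.

> **Algorithm 1: Shortlist-Invitation**
>
> 1. While fewer than $\beta$ invitations have been sent and a fresh user remains: for each grid value $\delta$, compute $F=\mathrm{Shortlist}(\delta)$ and the candidate $\mathrm{Tree}(c)$, both in the current fresh instance. Execute the densest candidate.
> 2. For each grid value $\delta$, compute $F=\mathrm{Shortlist}(\delta)$ in the current fresh instance, and form the candidate $\mathrm{Harvest}(c,0)$ in the residual instance. Execute the most valuable candidate.

> **Algorithm 2: Tree$(h)$**
>
> 1. If $h=0$: for each user $u$ and grid value $m$, form the policy of Lemma 3(b) with root $u$ and price $m/4$.
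> 2. If $h\ge1$: for each user $u$ and grid value $\kappa$, form the policy "invite $u$, and if it accepts run $\mathrm{Harvest}(h-1,\kappa)$".
> 3. Return the densest of these policies.

> **Algorithm 3: Harvest$(h,\kappa)$**
>
> 1. While this loop has sent fewer than $3\beta$ invitations, and $\mathrm{Tree}(h)$ in the current state returns a policy of estimated density at least $2\kappa$: execute that policy.
> 2. If $h\ge1$, run $\mathrm{Harvest}(h-1,\kappa)$.

For $h=0$, the loop adds to its starting state only what its own plans inspect and invite. Everywhere else, the state records everything the list game has revealed.

### B. Gain Computation

Write $x_z=\theta_z\,g(\{(z,T_z)\})$.

**Lemma 3.** Let $F$ be a shortlist rule, let $\kappa\ge0$ and $m\ge\eta$, and suppose $\mathbb Ex_z\le m$ for every usable $z$. Consider the plans that obey $F$, have roots in a given set of at most $\Lambda$ users, and make at most a given number $\Lambda'\le\Lambda$ of inspections.

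(a) Their optimal $\operatorname{profit}_\kappa$ can be estimated within $m/(2w)$, with failure probability $n^{-\log n}$. The estimate is computed deterministically in polynomial time from random tables. These hold an estimate of $\mathbb Ex_z$ and $n$ samples $(T,F(z,T))$ for each user $z$.

(b) If $F$ is computable in polynomial time and $\kappa\le2n$, then for tree plans with a given root, a polynomial-time policy attains the optimal profit up to $m/4$.

*Proof.* This is a decision process with at most $2\Lambda$ steps and $O(\Lambda^2)$ actions per step. In a position $s$, the optimal additional profit lies in $[0,u(s)]$, where $u(s)=\Lambda m+\sum_{z\text{ inspected}}x_z$.

Evaluate positions recursively, taking the best action. For an invitation, evaluate both answers. For an inspection of $z$, average over $M=\lceil16^\Lambda\log^6n\rceil$ lists drawn with probability proportional to $(m+x_z)\Pr[T_z]$. Give each the weight $\omega=(m+\mathbb Ex_z)/(m+x_z)$. Such lists can be drawn by rejection sampling. Every successor $s'$ satisfies

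$$\omega\,u(s')\le\frac{2m\,(u(s)+x_z)}{m+x_z}\le2u(s).$$

Put $\gamma=4^{-\Lambda}/\log n$. By Hoeffding's inequality, each average of true successor values has error at most $\gamma u(s)/2$, except with probability $e^{-\Omega(\log^4n)}$. Polynomially many ordinary samples estimate $\mathbb Ex_z$ well enough to add at most the same error. The error relative to $u(s)$ with $t$ steps left therefore obeys $e_t\le2e_{t-1}+\gamma$. Hence $e_{2\Lambda}\le1/\log n$.

By (1), the recursion has $(O(\Lambda^2)M)^{2\Lambda}\le n$ nodes, so the tables suffice. The final error is $\Lambda m/\log n\le m/(2w)$, which proves (a).

For (b), re-estimate at each real step and take the best action. Since $\mathbb Eu(s)\le2\Lambda m$, the total loss is at most $8\Lambda^2m/\log n$ plus a negligible failure term. This is below $m/4$. ∎

Shortlists are built from the deepest level upward, starting with $F_J=\emptyset$. At stage $j$, let $\Phi_i^y(K)$ be the largest $\operatorname{profit}_{2\delta}$ of a plan of the fresh instance that avoids $y$, obeys $F_{j+1}$, has roots in $K$, and makes at most $iw^2$ inspections.

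> **Algorithm 4: Shortlist$(\delta)$**
>
> For $j=J-1,\dots,c$, draw new tables for Lemma 3(a), with rule $F_{j+1}$ and $m=\delta$. Define $F_j(y,T)$ by the following procedure.
>
> 1. Start with a pool consisting of the fresh users of $T$.
> 2. Do $2w$ rounds, stopping if the pool is empty. In a round, set $K_0=\emptyset$. For $i=0,\dots,w-1$, put $K_{i+1}=K_i\cup\{z\}$, where $z$ in the pool maximizes the estimate of $\Phi^y_{i+1}(K_i\cup\{z\})$. Then remove $K_w$ from the pool.
> 3. Let $F_j(y,T)$ be the union of $F_{j+1}(y,T)$ and all removed users.
>
> Return $F=F_c$, with $F(y,\cdot)=\emptyset$ for exposed $y$.

There are at most $w$ stages, so $|F(y,T)|\le2w^3$. Once the tables are drawn, $F$ is a fixed function.

### C. Time Complexity

Evaluating $F_j$ takes one evaluation of $F_{j+1}$ and polynomially many estimates. The estimates read shortlists already stored in the tables. Thus the stages add their running times, and Algorithm 4 is polynomial. Algorithms 2 and 3 recurse only $c$ levels deep, so Algorithm 1 is polynomial for fixed $\ell$.

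Let $B_h$ bound the number of invitations of $\mathrm{Harvest}(h,\cdot)$. Then $B_0\le4\beta$ and $B_h\le3\beta+2B_{h-1}$, so $B_h\le(7\cdot2^h-3)\beta$. Algorithm 1 therefore always sends at most $\beta+B_{c-1}+B_c\le b$ invitations.

Simulation estimates each candidate within $\eta$, with exponentially small failure probability. Values, costs and prices are polynomially bounded, and the recursion has constant depth. Estimation errors, failure events and quantities below the grid thus contribute $\eta\,n^{O(1)}$ in total, with an exponent depending only on $\ell$. We choose $\eta$ to make this at most $n^{-4}$, and omit these additive terms from Lemma 8 and Theorem 2.

## V. Theoretical Analysis

### A. Hardness

A *projection game* is a bipartite graph with an alphabet $\Sigma$ and a map $\mathrm{pr}_e:\Sigma\to\Sigma$ on each edge. A labelling satisfies $e=(u,v)$ if $\mathrm{pr}_e$ maps the label of $u$ to that of $v$.

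We use the following form of Label Cover hardness [16]–[18]. There is an integer $a$ such that, for every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish satisfiable games from games where no labelling satisfies more than an $\varepsilon$ fraction of the edges. The graph is biregular and $|\Sigma|\le\varepsilon^{-a}$.

We may assume that both sides have $m$ vertices, all of degree $D$. To arrange this, copy each vertex as many times as the other side has vertices, and join all copies of adjacent vertices. Picking a random copy of each vertex shows that the value is unchanged.

**Theorem 1.** For every fixed $k\ge3$ and fixed $R_0\ge\dots\ge R_k>0$, approximating OPT within any constant is NP-hard, even if $\theta_u=1$ for all $u$ and $b=n^{\Omega(1)}$. Hence no randomized polynomial-time policy has a constant ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof.* Fix a large integer $t$. Put $Q=(2t)^t$, $\gamma=1/Q$, $\varepsilon=\gamma^2/(9t^2)$ and $s=4a+2$. Then $|\Sigma|\le Q^{4a}$ and $Q|\Sigma|\gamma^s\le1/t$. Create the following users.

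- A *probe* $(v,\alpha)$ for each right vertex $v$ and label $\alpha$.
- For each left vertex $u$, $t$ *hubs*, each with $M$ leaves.
- For each left vertex $u$ and label $\alpha$, $Q$ *candidates* of type $(u,\alpha)$.
- For each such candidate, each edge $e=(u,v)$ and each hub of $u$, a *connector*. It has a private path of length $k-2$ to the candidate, a private path of length $k-1$ to the probe $(v,\mathrm{pr}_e(\alpha))$, and an edge of probability $1/(Dt)$ to the hub.

All other edges are certain. Let $M$ be the number of non-leaf users, and let $b=2m$. A hub is *won* if it is within live distance $k-1$ of an initiator. If $H$ hubs are won, the revenue lies between $R_kMH$ and $R_0M(H+1)$.

*Satisfiable games.* Invite the $m$ probes of a satisfying labelling. This reveals all hub edges of the correctly labelled candidates. Each such candidate is joined to all its $t$ hubs with probability at least $(2t)^{-t}$. So for each $u$, with probability at least $1/2$, one further invitation wins $t$ hubs. Hence $\mathbb EH\ge tm/2$.

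*Games of value at most $\varepsilon$.* Deleting the probes, hubs and leaves splits the graph into one *block* per candidate. A hub is at distance at least $k$ from every probe, every other hub and every non-adjacent connector. A probe is at distance at least $k-1$ from every connector. Therefore:

- Inviting a probe wins nothing, and reveals only the hub edges of its own connectors.
- Inviting a hub or leaf wins one hub, and reveals only random edges at that hub.
- Inviting a user in a block wins only hubs with a live edge to that block. It reveals only random edges of that block and of the hubs it wins.

Call $u$ *bad* if, for some $\alpha$, the probe $(v,\mathrm{pr}_e(\alpha))$ is eventually invited for at least $\gamma D$ edges $e=(u,v)$. At most $m/t$ vertices are bad. Otherwise these labels would match invited probes on a $\gamma/t$ fraction of the edges. Right vertices with more than $4t/\gamma$ invited probes meet at most a $\gamma/(2t)$ fraction of the edges. Giving each other right vertex a random invited label would satisfy a $\gamma^2/(8t^2)>\varepsilon$ fraction in expectation.

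Bad vertices thus own at most $m$ hubs. Invitations to hubs and leaves win at most $2m$. For the remaining hubs, regard an invitation in a block as first revealing all random edges of that block. Each remaining won hub has a live edge to an invited block, first revealed either in this way or by a probe. Live edges of the first kind number at most $2m$ in expectation.

For a candidate $y$, let $Z_y$ count the live edges among the first $\lfloor\gamma Dt\rfloor$ edges of its block that are first revealed by probes. If its vertex is not bad, this counts all live edges of the second kind. We have $\Pr[Z_y\ge s]\le\gamma^s$. Candidates with $Z_y\ge s$ therefore account for at most $t\cdot mQ|\Sigma|\gamma^s\le m$ hubs in expectation. The other invited blocks account for at most $2ms$.

Thus $\mathbb EH\le(2s+6)m$. Since $s$ does not depend on $t$, the gap is unbounded. A constant-ratio policy could be simulated to distinguish the two cases. ∎

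### B. Approximation Performance

Lemmas 5–7 turn an arbitrary plan into a tame plan with at most $\beta$ invitations. Lemma 8 shows that Algorithms 2 and 3 compete with such plans.

**Lemma 4.** Let $T$ be a random set with independent coordinates. Let $U$ be nonnegative, monotone and subadditive, with $\mathbb EU(T)\le\delta$. Then there is a map $X(T)\subseteq T$ such that $U(T\setminus X(T))\le4\delta$ and $\mathbb E\,2^{|X(T)|}\le4$.

*Proof.* For an event $\mathcal A$, let $d(T)$ be the least number of coordinates at which $T$ differs from both $T'$ and $T''$, over $T',T''\in\mathcal A$. Talagrand's inequality [14, Theorem 3.1.1] states that $\mathbb E\,2^{d(T)}\le\Pr[\mathcal A]^{-2}$ for product measures. Take $\mathcal A=\{U\le2\delta\}$, which has probability at least $1/2$. Put $X(T)=T\setminus(T'\cup T'')$ for an optimal pair. ∎

A plan is *narrow* if, for every $j\ge1$, the children of a depth-$j$ user $y$ lie in a set $C_j(y,T_y)$ of at most $w_j$ users, depending only on $j$, $y$ and $T_y$. A *pruning* deletes subtrees of non-root users, deciding before those users are inspected. It is a plan by Lemma 2(b).

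**Lemma 5.** Let $\delta>0$ and $\mu=50\delta$. Suppose every tree plan of the fresh instance with at most $b$ invitations satisfies

$$\operatorname{val}\le\delta+\mu(\operatorname{cost}-1). \tag{2}$$

Let $\pi$ be a plan of the residual instance with at most $b$ invitations, all of whose non-root users are fresh. Then $\pi$ has a narrow pruning $\pi'$ with

$$\operatorname{profit}_\mu(\pi')\ge\operatorname{profit}_\mu(\pi)-\tfrac\delta2\big(\operatorname{cost}(\pi')-\operatorname{cost}^\circ(\pi')\big)-6\delta\operatorname{cost}^\circ(\pi').$$

*Proof.* For fresh $y$, let $U_y(Z)$ be $\theta_y$ times the largest $\operatorname{profit}_\mu$ of a plan of the fresh instance that avoids $y$, has roots in $Z$, and sends at most $b-1$ invitations. This function is nonnegative and monotone, and it is subadditive by Lemma 2(b).

Apply (2) to the plan "invite $y$, and on acceptance run the optimal plan for $T_y$". This gives $\mathbb EU_y(T_y)\le\delta$. A plan whose only root is $z$ becomes a tree plan if $z$ is invited at the start, so (2) also gives $U_y(\{z\})\le\delta$.

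Let $X_y=X(T_y)$ be given by Lemma 4, and let $C_j(y,T_y)$ consist of $\min\{w_j,|X_y|\}$ members of $X_y$. Below each retained user $y$ of depth $j\ge1$, delete the children outside this set. By Lemma 2(b), the expected profit lost below $y$, given the history at its invitation, is at most

$$U_y(T_y\setminus C_j(y,T_y))\le4\delta+\delta(|X_y|-w_j)_+ .$$

Charge $4\delta$ to this invitation. Charge the second term to the inspection of $y$, whether or not $y$ is later invited. Before that inspection, its expectation is at most $2\delta\,2^{-w_j}$, since $(x-w_j)_+\le2^{x-w_j-1}$ for integers $x$.

A root has at most $n$ children, whose inspection charges total at most $2n\delta\,2^{-w_1}\le\delta/2$. A user of depth $j-1\ge1$ has at most $w_{j-1}\le2^{w_j}$ retained children, whose charges total at most $2\delta$. Pass these charges to the parent's invitation. ∎

**Lemma 6.** Let $F=\mathrm{Shortlist}(\delta)$. With probability $1-n^{-\omega(1)}$, one of the following holds.

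(i) The fresh instance has a $1$-tame tree plan with at most $\Lambda$ invitations and density greater than $\delta$.

(ii) Every narrow plan $\pi$ whose non-root users are fresh has a $c$-tame pruning of value at least $\operatorname{val}(\pi)-17\delta\operatorname{cost}^\circ(\pi)$.

*Proof.* If some fresh $z$ has $\mathbb Ex_z>\delta$, then (i) holds. Otherwise Lemma 3(a) applies. There are only $n^{O(w)}$ quantities $\Phi_i^y(K)$ over all stages, so we may assume that every estimate is within $\delta/(2w)$. Suppose (i) fails.

For $j=J-1,\dots,c$, delete the children of each depth-$j$ user $y$ that lie outside $F_j(y,T_y)$. The rules are nested and (1) bounds subtree sizes, so the result is $c$-tame. We bound the loss in $\operatorname{profit}_{2\delta}$ at stage $j$.

Let $U_y(Z)$ be $\theta_y$ times the largest $\operatorname{profit}_\delta$ of a plan of the fresh instance that avoids $y$, obeys $F_{j+1}$, has roots in $Z$, and makes at most $w^3$ inspections. It is monotone and subadditive. Since (i) fails, the two constructions in Lemma 5 show that $\mathbb EU_y(T_y)\le\delta$, and that any such plan with a single root has $\operatorname{profit}_\delta\le\delta$.

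Condition on the history up to the acceptance of $y$, and let $\sigma$ be the forest deleted below it. Its roots lie in the fixed set $K^*$ of fresh users in $C_j(y,T_y)\setminus F_j(y,T_y)$. We have $|K^*|\le w$, and we may assume $K^*\ne\emptyset$. Each tree of $\sigma$ obeys $F_{j+1}$ and has at most $w^2$ inspections. In particular, $\operatorname{profit}_{2\delta}(\sigma)\le w\delta$.

Consider any round of Algorithm 4 on $(y,T_y)$. Its pool contains $K^*$. We claim that

$$\theta_y\operatorname{profit}_{2\delta}(\sigma)\le3U_y(K_w)+\delta. \tag{3}$$

Assume $\theta_y>0$ and write $u=U_y(K_w)/\theta_y$. Let $\pi_i$ attain $\Phi_i^y(K_i)$. Its $\operatorname{profit}_{2\delta}$ is nonnegative, so $\operatorname{val}(\pi_i)\le2\operatorname{profit}_\delta(\pi_i)\le2u$.

Run $\pi_i$, and split $\sigma$ by roots in the resulting residual instance. Following $\pi_i$ by the part rooted at $z$, with repeated operations skipped, is feasible for $\Phi^y_{i+1}(K_i\cup\{z\})$. Lemma 2(a) and (b) give

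$$\sum_{z\in K^*}\Big(\Phi^y_{i+1}(K_i\cup\{z\})-\Phi^y_i(K_i)\Big)\ge\operatorname{profit}_{2\delta}(\sigma)-2u .$$

By the greedy choice, the left side is at most $w\big(\Phi^y_{i+1}(K_{i+1})-\Phi^y_i(K_i)\big)+\delta$. Averaging over $i$ and using $\Phi^y_w(K_w)\le u$ proves (3).

Now apply Lemma 4 to $U_y$. If $|X(T_y)|<2w$, one of the $2w$ disjoint removed sets misses $X(T_y)$. Then (3) bounds the loss at the invitation of $y$ by $13\delta$.

The other case has probability at most $4\cdot4^{-w}$ before $y$ is inspected, and loses at most $w\delta$. The parent of $y$ has at most $w_{j-1}\le2^w$ children. This case therefore costs at most $4w2^{-w}\delta\le2\delta$ per invited parent, and that parent is not a root because $c\ge2$.

Over all stages, the profit falls by at most $15\delta\operatorname{cost}^\circ(\pi)$. The saved invitations account for at most $2\delta\operatorname{cost}^\circ(\pi)$ more in value. ∎

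**Lemma 7.** Let $q=(c+2)2^{c+6}$. Every $c$-tame plan with at most $b$ invitations can be replaced by one with at most $\beta$ invitations, no new roots, no larger cost, and at least a $1/(2q^{c+1})$ fraction of the value. A tree plan remains a tree plan.

*Proof.* Divide the $b$ invitation times into $q$ windows of length at most $\lceil b/q\rceil$. For each depth below $c$, independently choose a random window. For a tree plan, choose the first window at depth $0$.

Keep an invitation of depth below $c$ if it falls in the chosen window and its parent, if any, is kept. Keep each subtree at depth $c$ with independent probability $1/q$, provided its parent is kept. Stop after $\beta$ kept invitations. Lemma 2(b) makes this a plan.

Fix a run of the original plan and one of its invitations. Ignoring the stopping rule, this invitation is kept with probability at least $q^{-(c+1)}$. Given that, Markov's inequality shows that the other depth-$c$ subtrees contribute at most $2b/q$ invitations with probability at least $1/2$. The total is then at most $c\lceil b/q\rceil+\Lambda+2b/q\le\beta$. By submodularity, the kept items are worth at least the sum of their marginal values in the original order. ∎

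Let $\rho_h(\psi)$ be the largest density of an $h$-tame tree plan with at most $\beta$ invitations in the residual instance at $\psi$. Put $r_h=20\cdot10^h$.

**Lemma 8.** For every shortlist rule and every $0\le h\le c$:

(a) $\mathrm{Tree}(h)$ returns a policy of density at least $\rho_0/4$ if $h=0$, and at least $\rho_h/(4r_{h-1})$ otherwise.

(b) The $\operatorname{profit}_\kappa$ of $\mathrm{Harvest}(h,\kappa)$ is a nonnegative number $P$. For every $h$-tame plan $\sigma$ with exposed roots and at most $\beta$ invitations,

$$\operatorname{val}(\sigma)\le r_h\big(P+\kappa(\operatorname{cost}(\sigma)+1)\big).$$

*Proof.* We use induction on $h$. In the loop of Harvest, let step $t$ have density $d_t$ and send $N_t$ invitations, with conditional expectation $n_t$. Since $d_t\ge2\kappa$, the loop's profit $P_1=\mathbb E\sum_t(d_t-\kappa)N_t$ is nonnegative. Its value $\Gamma=\mathbb E\sum_td_tn_t$ is at most $2P_1$.

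*Part (a), $h=0$.* Take a grid value $m\in[\rho_0,2\rho_0]$. A single invitation is a tame tree plan, so $\mathbb Ex_z\le m$ for all $z$. The densest tree plan has profit at least $m/4$ at price $m/4$. By Lemma 3(b), the candidate with its root has nonnegative profit, and so has density at least $m/4$.

*Part (b), $h=0$.* Choose $x$ uniformly in $(0,\beta)$. Let $\psi_x$ be the state just before the first step at which $\sum_tn_t$ reaches $x$, or the final state if there is no such step. By Lemma 2(a) and (c),

$$\operatorname{val}(\sigma)\le\Gamma+\mathbb E\big[\rho_0(\psi_x)\operatorname{cost}(\sigma\mid\psi_x)\big].$$

If $\psi_x$ precedes step $t$, the integrand is at most $4d_t\beta$. Averaging over $x$, these cases contribute at most $4\Gamma$. If $\psi_x$ is final and the density test ended the loop, then $\rho_0(\psi_x)\le8\kappa$. These cases contribute at most $8\kappa\operatorname{cost}(\sigma)$. The remaining cases lie in the event $\mathcal O$ that $\sum_tN_t\ge3\beta$ and $\sum_tn_t<\beta$.

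Let $m=\max_z\mathbb Ex_z$ in the starting instance. Let $Y_t$ sum $x_z$, for that instance, over the users first exposed in step $t$. A tame tree inspects at most $\Lambda$ users. Hence $\mathbb E[Y_t\mid\text{past}]\le\Lambda m$, and $\rho_0\le\Lambda(m+\sum_tY_t)$ in the final state.

Since $N_t\le\Lambda$ and $e^y\le1+2y$ on $[0,1]$, the process

$$Z_t=\exp\Big(\sum_{i\le t}(N_i-2n_i)/\Lambda\Big)$$

is a supermartingale with $Z_t\le eZ_{t-1}$. Its final value $Z$ therefore satisfies $\mathbb EZ\le1$ and $\mathbb E[ZY_t]\le\mathbb E[Z_tY_t]\le e\Lambda m$. There are at most $3\beta$ steps, and $Z\ge e^{\beta/\Lambda}$ on $\mathcal O$. So $\mathcal O$ contributes at most

$$\beta\Lambda(1+3e\beta\Lambda)\,e^{-\beta/\Lambda}\,m\le m,$$

by (1). Finally, $m$ is at most the initial $\rho_0$. That is at most $8\kappa$ if no step is executed, and at most $4d_1n_1$ otherwise. Thus $m\le8\kappa+4\Gamma$, and

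$$\operatorname{val}(\sigma)\le9\Gamma+8\kappa(\operatorname{cost}(\sigma)+1)\le r_0\big(P+\kappa(\operatorname{cost}(\sigma)+1)\big).$$

*Part (a), $h\ge1$.* Write $r=r_{h-1}$. Let $\tau$ attain $\rho_h$, with root $u$, and take a grid price $\kappa\in[\rho_h/(4r),\rho_h/(2r)]$. After $u$ accepts, the rest of $\tau$ is $(h-1)$-tame and has exposed roots. By induction, the candidate $(u,\kappa)$ has profit at least

$$\operatorname{val}(\tau)/r-\kappa\operatorname{cost}(\tau)-\kappa\ \ge\ \operatorname{val}(\tau)/r-2\kappa\operatorname{cost}(\tau)\ \ge\ 0 .$$

Its density is therefore at least $\kappa$.

*Part (b), $h\ge1$.* Condition on the state $\psi$ at the end of the loop. Make every non-root user of $\sigma$ that is exposed at $\psi$ a new root. The new trees form an $(h-1)$-tame plan $\sigma_2$ with exposed roots. The rest, $\sigma_1$, consists of the original roots and fresh descendants.

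A tree of $\sigma_1$ whose root has already answered has no value. If that root accepted, its item is collected and all its children have moved to $\sigma_2$. Any other tree of $\sigma_1$ uses only variables whose laws have not changed during the loop. It was therefore available in every state of the loop, with the same cost and at least the same value. Hence $\operatorname{val}(\sigma_1\mid\psi)\le\rho\operatorname{cost}(\sigma_1\mid\psi)$, where $\rho$ is the minimum of $\rho_h$ over those states.

If the density test ended the loop, then $\rho\le8r\kappa$. Otherwise $\sum_tN_t\ge\beta$, and $\rho\beta\le8r\sum_t(d_t-\kappa)N_t$. Let $c_i=\mathbb E\operatorname{cost}(\sigma_i\mid\psi)$, and let $P_2$ be the profit of the recursive call. Lemma 2 and induction give

$$\operatorname{val}(\sigma)\le2P_1+8r(P_1+\kappa c_1)+r\big(P_2+\kappa(c_2+1)\big).$$

Since $c_1+c_2=\operatorname{cost}(\sigma)$ and $r_h=10r$, this proves (b). ∎

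**Theorem 2.** For every fixed $\ell\ge1$ there is a constant $C_\ell$ with the following property. On every instance of A-RMKCG with $k=2$ and $b\ge\log^{(\ell)}n$, a randomized polynomial-time policy sends at most $b$ invitations and earns at least $\mathrm{OPT}/C_\ell$ in expectation. For smaller $b$, it earns this amount with at most $\log^{(\ell)}n$ invitations.

*Proof.* For the last sentence, raise the budget to $\lfloor\log^{(\ell)}n\rfloor$. By Lemma 1 and Sec. IV-C, it remains to bound the value of Algorithm 1 in the list game.

Let $\lambda(\psi)$ be the largest density of a tree plan with at most $b$ invitations in the fresh instance at $\psi$, or $0$ if no user is fresh. It never increases as the state grows, because users are removed and marginal values fall.

*Step 1 of the algorithm.* We first show that each executed policy has density $\Omega(\lambda)$. Let $\delta^*$ be the maximum of $\operatorname{val}/(1+50(\operatorname{cost}-1))$ over these tree plans. Then $\delta^*\ge\lambda/50$. Moreover, (2) holds for $\delta^*$, with equality for some plan. Lemma 5 gives a narrow tree plan $\pi'$ with

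$$\operatorname{val}(\pi')\ge\delta^*/2+44\delta^*\operatorname{cost}^\circ(\pi').$$

Take a grid value $\delta\in[\delta^*,2\delta^*]$. In case (i) of Lemma 6, $\rho_c\ge\delta^*$. In case (ii), $\pi'$ has a $c$-tame pruning of value at least $\delta^*/2+10\delta^*\operatorname{cost}^\circ(\pi')$, and hence of density at least $\delta^*/2$. Lemma 7 then gives $\rho_c\ge\delta^*/(4q^{c+1})$.

By Lemma 8(a), the executed policy has density at least $\lambda/C'$, where $C'=800q^{c+1}r_{c-1}$. Let $\psi$ be the state after Step 1, and let $\Gamma_1$ be the expected value of that step. Either at least $\beta$ invitations were sent or $\lambda(\psi)=0$. Since $\lambda$ never increases,

$$\Gamma_1\ge\beta\,\mathbb E\lambda(\psi)/C'. \tag{4}$$

*Step 2 of the algorithm.* Condition on $\psi$, and view an optimal policy $\pi^*$ as a plan of the residual instance. Make each of its users that is exposed at $\psi$ a root. The trees with fresh roots lie in the fresh instance. By Lemma 2(c), they have total value at most $\lambda(\psi)b$.

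The other trees form a plan with exposed roots and fresh non-roots. Take the least grid value $\delta\ge\lambda(\psi)$. Then (2) holds, and case (i) of Lemma 6 is impossible. Lemmas 5 and 6 make this plan $c$-tame while losing at most $56\delta b+17\delta b\le146\lambda(\psi)b$ in value.

Apply Lemma 7, and then Lemma 8(b) at price $0$. With $\Gamma_2$ the expected value of Step 2, Lemma 2(a) gives

$$\operatorname{val}(\pi^*)\le\Gamma_1+147\,b\,\mathbb E\lambda(\psi)+2q^{c+1}r_c\,\Gamma_2 .$$

By (4) and $b\le2^{c+5}\beta$, the right side is at most $\Gamma_1+\Gamma_2$ times a constant depending only on $\ell$. ∎

## VI. Conclusion

Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and consider budgets of at least a fixed iterated logarithm of $n$. For fixed $k$, A-RMKCG then has a randomized polynomial-time constant-factor policy exactly when $k\le2$. Adaptive submodularity is lost between one hop and two, but constant-factor approximability is lost only between two and three. Two questions remain for $k=2$: whether a constant factor is possible with the exact budget for every $b$, and how small the constant and the running time can be made.
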